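# A SHORT PROOF OF A CORRECTED GLOBAL CONVERGENCE THEOREM FOR A SEQUENTIAL LINEAR PROGRAMMING INEXACT HYBRID ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit El Hallabi's global convergence theorem for a sequential linear programming algorithm for equality constrained minimization. The theorem is false as stated, as a polynomial problem in two variables shows. We give a short, self-contained proof of a corrected version. From the original we keep continuous differentiability, consistency of the linearized constraints, and relative tolerances that tend to zero. We add two hypotheses, whose content the original proof uses without assuming it. First, the lower bounds on the positive singular values of the constraint gradient stay away from zero along convergent subsequences. Second, either the iterates or the penalty parameters are bounded. Then every accumulation point is a Karush-Kuhn-Tucker point. Examples show that neither added hypothesis can be omitted.

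**Key Words:** Sequential Linear Programming, Global Convergence, Equality Constraints, Least-Squares Multiplier, Linesearch, Counterexample.

**Subject Classifications:** 65K05, 90C30

## 1. Introduction

This paper concerns the algorithm SLPIHA of El Hallabi [7] for the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. A point $x$ is a Karush-Kuhn-Tucker (KKT) point if $h(x)=0$ and $\nabla f(x)+\nabla h(x)\lambda=0$ for some $\lambda\in\mathbb R^m$. Each iteration approximately solves one linear program, whose constraints are translated as in Vardi [12], and then backtracks on an exact penalty function. Other methods based on linear programming subproblems are analyzed in Byrd, Gould, Nocedal and Waltz [4] and in Wang, Zhang, Wang and Rong [13].

The main result of [7], Theorem 5.4, asserts that every accumulation point of the iterates is a KKT point, under hypotheses H.1–H.4 of Section 5 below. **That assertion is false, so we cannot prove it as printed.** The problem of minimizing $z$ subject to $y=0$, $z^2=0$ has no KKT point, yet the algorithm converges on it with all four hypotheses satisfied.

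The proof in [7] has two gaps.

- Inequalities (5.4)–(5.5) of [7] bound the smallest positive singular value of $\nabla h(x_k)$, and its computed lower estimate, away from zero. However, this singular value is discontinuous where the rank drops, and the algorithm allows an arbitrarily poor estimate.
- The penalty parameter is taken to be eventually constant. The results quoted for this from [6] concern convergent sequences, whereas only an accumulation point is available.

We close the gaps with two hypotheses, H.5 and H.6, and prove the full conclusion. The algorithm is unchanged, H.3 is no longer needed, and we assume neither linear independence nor Lipschitz continuity of the gradients.

The simplification comes from comparing the computed step with one explicit feasible step. The resulting inequality, (3.2), bounds the penalty parameter and also produces the Lagrange multiplier. It replaces the penalty estimates of [6] and Huard's theorem on point-to-set maps [9]. The directional derivatives and the local uniform decrease theorem of [7] are not needed either. We know of no proof for this algorithm other than the one attempted in [7].

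The ingredients are classical. Steps with normal and tangential components occur in Mayne and Maratos [10], Byrd, Schnabel and Shultz [5], and Omojokun [11]. For their use with rank-deficient gradients, see Berahas, Curtis, O'Neill and Robinson [2]. The linesearch on an exact penalty function goes back to Han [8], and our steplength argument is the standard one for Armijo's rule [1], [3]. The closest relative of (3.2) that we know is the observation in [13, Section 2.1] that the dual objective of a trust-region subproblem contains the KKT residual multiplied by the radius. Our contribution is the corrected statement, its short proof from these ingredients, and the examples.

Section 2 constructs feasible steps, and Section 3 derives the basic inequality. Section 4 states the algorithm, and Section 5 proves the corrected theorem. Section 6 contains the counterexamples, and Section 7 some final remarks.

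## 2. Translation of the Linearized Constraints

Let $\sigma(x)$ be the smallest positive singular value of $\nabla h(x)$, with $\sigma(x)=1$ if $\nabla h(x)=0$. In this section and the next we fix $x$ and write

$$g=\nabla f(x),\qquad h=h(x),\qquad A=\nabla h(x)^T .$$

We assume that the system $h+As=0$ is consistent. Let $\Delta>0$, $r=\Delta/\sqrt2$ and $0<\omega\le\sigma(x)$. Put $\alpha=\min(1,r\omega/\|h\|_2)$ if $h\neq0$, and $\alpha=1$ otherwise. In both cases

$$\alpha\|h\|_2=\min(\|h\|_2,\;r\omega). \tag{2.1}$$

The translated subproblem is

$$(TLPS)\qquad \text{minimize } g^Ts\quad\text{subject to } \alpha h+As=0,\quad \|s\|_\infty\le\Delta .$$

The Moore-Penrose inverse $A^+$ satisfies $\|A^+\|_2\le1/\omega$. The following is a form of [7, Proposition 2.1].

**PROPOSITION 2.1.** *If $Au=0$ and $\|u\|_2\le r$, then $u-\alpha A^+h$ is feasible for (TLPS).*

*Proof.* Consistency gives $AA^+h=h$, so the equality constraint holds. The vector $\alpha A^+h$ is orthogonal to $u$, and by (2.1) its Euclidean norm is at most $r$. Hence $\|u-\alpha A^+h\|_\infty\le\|u-\alpha A^+h\|_2\le\sqrt2\,r=\Delta$. □

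## 3. An Estimate of Stationarity

Define the least-squares multiplier and its residual by

$$\lambda=-(A^+)^Tg,\qquad p=g+A^T\lambda .$$

Then $p$ is the orthogonal projection of $g$ onto the null space of $A$, and

$$\|\lambda\|_2\le\|g\|_2/\omega. \tag{3.1}$$

**PROPOSITION 3.1.** *If $g^Ts$ exceeds the optimal value of (TLPS) by at most $\epsilon$, then*

$$g^Ts+r\|p\|_2\le\alpha\lambda^Th+\epsilon. \tag{3.2}$$

*Proof.* Apply Proposition 2.1 with $u=-rp/\|p\|_2$, or with $u=0$ if $p=0$. The resulting feasible point has objective value $-r\|p\|_2+\alpha\lambda^Th$. □

## 4. The Inexact Hybrid Algorithm

We now state the algorithm of [7]. A subscript $k$ marks the quantities of Sections 2 and 3 at the iterate $x_k$. Fix any norm $\|\cdot\|$ on $\mathbb R^m$, and let the merit function be

$$\Phi_k(x)=f(x)+\mu_k\|h(x)\| .$$

Since $h_k+tA_ks_k=(1-t\alpha_k)h_k$ for a feasible $s_k$, the predicted change in $\Phi_k$ along $ts_k$, $0\le t\le1$, is

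$$tg_k^Ts_k+\mu_k\big(\|h_k+tA_ks_k\|-\|h_k\|\big)=-tD_k,\qquad D_k:=\mu_k\alpha_k\|h_k\|-g_k^Ts_k. \tag{4.1}$$

**Definition of the algorithm.** The constants satisfy $0<c_1<c_2<1$, $0<c_3<c_4<1<c_5$, $\rho>0$ and $0<\Delta_{\min}<\Delta_{\max}$. The relative tolerances $\beta_k\ge0$ are bounded. Start from any $x_0$, any $\Delta_0\in[\Delta_{\min},\Delta_{\max}]$, and $\mu_{-1}=\rho$. While $x_k$ is not a KKT point, perform the following steps.

**STEP 1.** If $h_k\ne0$, choose $\omega_k\in(0,\sigma(x_k)]$. If $h_k=0$, the algorithm does not use $\omega_k$, and we set $\omega_k=\sigma(x_k)$ for the analysis. Define $\alpha_k$ as in Section 2.

**STEP 2.** Find a feasible point $s_k$ of (TLPS) whose value is within $\epsilon_k$ of the optimum. If $h_k\neq0$, then $\epsilon_k=\beta_k\alpha_k\|h_k\|$. If $h_k=0$, then $\epsilon_k=\beta_k\|s_k\|_\infty$, and $g_k^Ts_k<0$ is also required.

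**STEP 3.** Put $\bar\mu_k=2\max\big(0,\;g_k^Ts_k/(\alpha_k\|h_k\|)\big)$ if $h_k\ne0$, and $\bar\mu_k=0$ otherwise. Set $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\bar\mu_k+\rho$, and $\mu_k=\bar\mu_k+2\rho$ otherwise.

**STEP 4.** Starting from $t=1$, replace $t$ by a number in $[c_3t,c_4t]$ until

$$\Phi_k(x_k+ts_k)-\Phi_k(x_k)\le-c_1tD_k. \tag{4.2}$$

Call the result $t_k$, and set $x_{k+1}=x_k+t_ks_k$.

**STEP 5.** Let $\ell=t_k\|s_k\|_\infty$. If $t_k$ satisfies (4.2) with $c_2$ in place of $c_1$, choose $\delta\in[\Delta_k,\max(\Delta_k,c_5\ell)]$. Otherwise choose $\delta\in[c_4\ell,\ell]$. Set $\Delta_{k+1}=\min(\Delta_{\max},\max(\delta,\Delta_{\min}))$.

An exact solution of (TLPS) is always admissible in Step 2. Indeed, if $h_k=0$ then $p_k\ne0$, because $x_k$ is not a KKT point, and (3.2) with $\epsilon=0$ gives $g_k^Ts_k<0$.

**The penalty parameter.** Step 3 ensures that $\mu_k\ge\bar\mu_k+\rho$ and $\bar\mu_k\alpha_k\|h_k\|\ge g_k^Ts_k$. Therefore

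$$D_k\ge\rho\,\alpha_k\|h_k\|. \tag{4.3}$$

In particular $D_k>0$, by (4.3) if $h_k\neq0$ and by Step 2 if $h_k=0$. Step 3 also shows that each change in $\mu_k$ is an increase by more than $\rho$, and that

$$\mu_k\le2\rho+\max_{i\le k}\bar\mu_i. \tag{4.4}$$

## 5. Global Convergence

We consider an infinite run of the algorithm. The hypotheses of [7] are the following.

**H.1)** $f$ and $h$ are continuously differentiable.

**H.2)** The system $h_k+A_ks=0$ is consistent for every $k$.

**H.3)** $\nabla h(x_*)\ne0$ at every accumulation point $x_*$ of $\{x_k\}$.

**H.4)** $\beta_k\to0$.

We discard H.3 and add two others.

**H.5)** $\omega_k$ is bounded away from zero along every convergent subsequence of $\{x_k\}$.

**H.6)** At least one of the sequences $\{x_k\}$ and $\{\mu_k\}$ is bounded.

The first lemma shows that the steplength stays away from zero as long as $D_k$ does. Applied to a single $k$, it also shows that Step 4 terminates.

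**LEMMA 5.1.** *Assume H.1 and H.2. Let $X\subset\mathbb R^n$ be bounded, and let $M,\eta>0$. There is $\tau>0$ such that Step 4 terminates with $t_k\ge\tau$ whenever $x_k\in X$, $\mu_k\le M$ and $D_k\ge\eta$.*

*Proof.* The gradients are uniformly continuous on bounded sets. Hence there is $\theta\in(0,1]$ such that

$$|f(x+ts)-f(x)-t\nabla f(x)^Ts|+M\|h(x+ts)-h(x)-t\nabla h(x)^Ts\|\le(1-c_1)\eta t$$

for all $x\in X$, $\|s\|_\infty\le\Delta_{\max}$ and $0<t\le\theta$. For such $t$, (4.1) and the triangle inequality give

$$\Phi_k(x_k+ts_k)-\Phi_k(x_k)\le-tD_k+(1-c_1)\eta t\le-c_1tD_k .$$

Thus only values $t>\theta$ can be rejected, and we may take $\tau=c_3\theta$. □

**THEOREM 5.2.** *Assume H.1, H.2, H.4, H.5 and H.6. Then every accumulation point of $\{x_k\}$ is a KKT point of (EQCP).*

*Proof.* We first show that $\{\mu_k\}$ is bounded. By H.6 we may assume that $\{x_k\}$ is bounded. Then H.5 and compactness give $\inf_k\omega_k>0$, so $\{\lambda_k\}$ is bounded by (3.1). Choose $\kappa$ with $\|\cdot\|_2\le\kappa\|\cdot\|$ on $\mathbb R^m$. When $h_k\ne0$, dividing (3.2) by $\alpha_k\|h_k\|$ gives

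$$\bar\mu_k\le2(\kappa\|\lambda_k\|_2+\beta_k).$$

So $\{\mu_k\}$ is bounded by (4.4). Since every change increases it by more than $\rho$, we have $\mu_k=\mu$ for all large $k$. Write $\Phi=f+\mu\|h\|$.

Now let $x_k\to x_*$ along an infinite index set $K$. By (4.2), the sequence $\{\Phi(x_k)\}$ is eventually decreasing. A subsequence tends to $\Phi(x_*)$, so the whole sequence does, and (4.2) yields $t_kD_k\to0$. If $D_k\ge\eta>0$ for infinitely many $k\in K$, Lemma 5.1 would give $t_kD_k\ge\tau\eta$ for those $k$. Hence $D_k\to0$ along $K$.

All remaining limits are taken along $K$. From (4.3), the definition of $D_k$, and H.4 we obtain in turn

$$\alpha_k\|h_k\|\to0,\qquad g_k^Ts_k\to0,\qquad\epsilon_k\to0. \tag{5.1}$$

By H.5 and $r_k\ge\Delta_{\min}/\sqrt2$, the product $r_k\omega_k$ stays away from zero. Therefore (2.1) and (5.1) give $h(x_*)=0$.

By H.5 and (3.1), the multipliers $\lambda_k$, $k\in K$, are bounded. Therefore (3.2) and (5.1) give

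$$\nabla f(x_k)+\nabla h(x_k)\lambda_k=p_k\to0 .$$

Any accumulation point $\lambda_*$ of these multipliers satisfies $\nabla f(x_*)+\nabla h(x_*)\lambda_*=0$. □

**REMARK 5.1.** If $\{\mu_k\}$ is bounded, the proof uses H.5 only along the subsequence $K$ under consideration.

Hypothesis H.5 allows linearly dependent gradients, as the following consequence shows.

**COROLLARY 5.3.** *Assume H.1, H.2 and H.4. Suppose that $\{x_k\}$ is bounded and that $\omega_k\ge\gamma\,\sigma(x_k)$ for a constant $\gamma>0$. If $\nabla h$ has constant rank near each accumulation point, then every accumulation point is a KKT point. For $m=1$, the rank condition follows from H.3.*

*Proof.* Where the rank equals a constant $q$, the function $\sigma$ is the $q$-th largest singular value, or is identically $1$ if $q=0$. It is therefore continuous and positive there, and H.5 follows. If $m=1$, then H.3 and continuity give rank one near each accumulation point. □

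## 6. Counterexamples

Each example below satisfies H.1–H.4 and has an accumulation point that is not a KKT point, so each refutes [7, Theorem 5.4]. The first two also satisfy H.6, and the third also satisfies H.5.

Throughout we take the Euclidean norm, $\rho=1$, $c_1\le1/2$, $\Delta_0=\Delta_{\min}=\sqrt2$, and any $\beta_k\to0$. In the first case of Step 5 we choose $\delta=\Delta_k$. In the second case $\delta\le\Delta_k$ holds automatically. Thus $\Delta_k=\sqrt2$ and $r_k=1$ for all $k$. In every example $A_k$ is square and invertible, so H.2 holds and $s_k$ is the only feasible point of (TLPS).

**EXAMPLE 6.1 (The rank drops).** Let

$$f(y,z)=z,\qquad h(y,z)=(y,z^2),\qquad x_0=(0,1),\qquad\omega_k=\sigma(x_k).$$

At $x_k=(0,z)$ with $0<z\le1$ we have $\omega_k=\min(1,2z)\ge z^2=\|h_k\|_2$. Hence $\alpha_k=1$, $s_k=(0,-z/2)$, $\bar\mu_k=0$ and $\mu_k=1$. The full step decreases the merit function by $z/2+3z^2/4$, while $D_k=z/2+z^2$, so it is accepted.

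Thus $x_k=(0,2^{-k})\to0$. The matrix $\nabla h(0)=\operatorname{diag}(1,0)$ is nonzero, so H.3 holds. Its range does not contain $\nabla f(0)=(0,1)$, so the origin is not a KKT point.

**EXAMPLE 6.2 (The singular value is underestimated).** Let $n=m=1$, $f=0$, $h(x)=x$ and $x_0=2$. Here $\sigma\equiv1$, so $\omega_k=2^{-k-1}$ is admissible. Then $s_k=-\omega_k$ and $\mu_k=1$. The actual and predicted changes agree, so every full step is accepted. The iterates $x_k=1+2^{-k}$ converge to the infeasible point $1$.

**EXAMPLE 6.3 (Iterates and penalty parameters are both unbounded).** Let $n=m=1$. For integers $j\ge0$ put $a_j=j$ and $b_j=j+\frac12$. Choose smooth functions $f$ and $h$ with

$$h(a_j)=-h'(a_j)=4^{-j},\qquad f(a_j)=f'(a_j)=0,$$

$$h(b_j)=h'(b_j)=4^{j+1},\qquad f(b_j)=f'(b_j)=-4^j\,h(b_j).$$

To construct them, sum affine functions multiplied by cutoff functions with disjoint supports around these points. We claim that, starting from $x_0=a_0$, the algorithm can perform in succession the tours

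$$a_0\to a_1\to\dots\to a_j\to b_j\to b_{j-1}\to\dots\to b_0\to a_0,\qquad j=0,1,2,\dots$$

At all these points $\sigma=h>0$. Choose $\omega_k=\sigma(x_k)/2$ for the moves $a_j\to b_j$ and $b_0\to a_0$, and $\omega_k=\sigma(x_k)$ for the other moves. Then $\alpha_k=\frac12$ or $\alpha_k=1$, respectively. Moreover $s_k=\alpha_k$ at each $a_i$ and $s_k=-\alpha_k$ at each $b_i$. So the full steps are the stated moves, and it remains to check that they are accepted.

We have $\bar\mu_k=0$ at $a_i$ and $\bar\mu_k=2\cdot4^i$ at $b_i$. Since $\mu_k\ge\bar\mu_k$, at both kinds of point

$$D_k=\alpha_k\Phi_k(x_k)\le\Phi_k(x_k),\qquad \Phi_k(x_k)\ge\tfrac12\mu_kh(x_k)>0 .$$

Hence (4.2) holds with $t=1$ as soon as $\Phi_k(x_k+s_k)\le\frac12\Phi_k(x_k)$. There are two cases.

- Every move other than $a_j\to b_j$ divides $h$ by $4$ and ends at a point where $f\le0$. So $\Phi_k(x_k+s_k)\le\frac14\mu_kh(x_k)\le\frac12\Phi_k(x_k)$.
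- At the move $a_j\to b_j$ of tour $j$ we have $\mu_k\le4^j$. Indeed $\mu_k=1$ if $j=0$, and (4.4) gives $\mu_k\le2+2\cdot4^{j-1}\le4^j$ if $j\ge1$. So $\Phi_k(b_j)=(\mu_k-4^j)h(b_j)\le0$.

This proves the claim. The accumulation points are exactly the points $a_j$ and $b_j$. At each of them $h'\ne0$, and $\omega_k\ge\sigma(x_k)/2$ throughout, so H.3 and H.5 hold. None of them is feasible.

## 7. Concluding Remarks

The global convergence theorem of [7] does not hold under its stated hypotheses. Its conclusion does hold once H.5 and H.6 are added, even without H.3, and the proof needs only inequality (3.2) and the usual backtracking estimate.

Neither addition can be omitted. Example 6.1 shows that a condition on the largest singular value cannot replace H.5, even when $\omega_k$ is computed exactly. Since that problem has no KKT point, no change to the algorithm could save the original statement for this convergent run. Example 6.3 shows that H.6 cannot be omitted even when the constraint gradient has full rank at every iterate and at every accumulation point.

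## References

[1] L. ARMIJO, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., 16 (1966), pp. 1–3.

[2] A.S. BERAHAS, F.E. CURTIS, M.J. O'NEILL and D.P. ROBINSON, *A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians*, arXiv:2106.13015 (2021).

[3] D.P. BERTSEKAS, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, MA, 1999, Section 1.2.

[4] R.H. BYRD, N.I.M. GOULD, J. NOCEDAL and R.A. WALTZ, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471–489.

[5] R.H. BYRD, R.B. SCHNABEL and G.A. SHULTZ, *A trust region algorithm for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 24 (1987), pp. 1152–1170.

[6] M. EL HALLABI, *A global convergence theory for arbitrary norm trust-region algorithms for equality constrained optimization*, Technical Report TR93-60, Rice University, 1993 (revised 1995). Cited here as quoted in [7].

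[7] M. EL HALLABI, *A global convergence theory for sequential linear programming inexact hybrid algorithms*, Technical Report CRPC-TR94371, Rice University, 1994 (revised May 1995).

[8] S.-P. HAN, *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., 22 (1977), pp. 297–309.

[9] P. HUARD, *Optimization algorithms and point-to-set maps*, Math. Programming, 8 (1975), pp. 308–331.

[10] D.Q. MAYNE and N. MARATOS, *A first order, exact penalty function algorithm for equality constrained optimization problems*, Math. Programming, 16 (1979), pp. 303–324.

[11] E.O. OMOJOKUN, *Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints*, Ph.D. thesis, University of Colorado, Boulder, 1989.

[12] A. VARDI, *A trust region algorithm for equality constrained minimization: convergence properties and implementation*, SIAM J. Numer. Anal., 22 (1985), pp. 575–591.

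[13] H. WANG, F. ZHANG, J. WANG and Y. RONG, *An inexact first-order method for constrained nonlinear optimization*, arXiv:1809.06704 (2018).
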